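# Exponential Controllability Implies Local Stabilization by Continuous Periodic Feedback for Analytic Hybrid Systems with Jump Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous minimum norm control laws for hybrid systems rely on convexity in the input. We show that, locally, a jump counter can replace convexity. The systems considered are smooth and have inputs only at jumps, with values in a closed semialgebraic set. The target is a periodic orbit that meets the jump set transversally; discrete-time systems near an equilibrium are included. Suppose that every small error $x$ can be reduced by a fixed factor, in a fixed number of jumps, using inputs of size $O(|x|^\beta)$ with rational $\beta\in(0,1]$. For analytic data, it suffices that the inputs tend to zero with $x$. We prove that a continuous state feedback, periodic in the number of jumps, does the same, with the same exponent and an arbitrarily small loss in rate. Both properties are equivalent to a Hautus-type test on a cone of reachable directions. For analytic systems whose linearized return map is invertible, local null controllability in $N$ jumps with small inputs yields a continuous deadbeat law that takes at most $2N$ jumps. This bound is sharp.

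## I. Introduction

For a continuous-time system that is affine in the input, a smooth control Lyapunov function (CLF) with the small control property yields a continuous stabilizing feedback [1]. The feedback can be given by a universal formula [2] or chosen to have pointwise minimum norm [3]. Sanfelice [4] extended the minimum norm construction to hybrid systems, and hence to discrete-time systems. That extension assumes that the admissible inputs form a convex set and that $u\mapsto V(g(z,u))$ is convex, where $V$ is the CLF and $g$ is the jump map.

Simple polynomial jump maps violate this assumption. Without it, the general results provide feedback laws that may be discontinuous [5], [6], and a controllable discrete-time system may have no continuous static stabilizer [7].

In continuous time, such obstructions can often be overcome by periodic dependence on time. Coron and Rosier [8] dispense with convexity by means of fast oscillations, which are not available at jumps. Coron [9] stabilizes locally controllable systems in finite time, assuming a rank condition, state dimension at least four, and steering controls that depend continuously on the initial state. See [10, Section 4.6] for a recent discussion of the last assumption. Multirate digital designs such as [11] treat particular classes of systems and use a stored sample of the state. To our knowledge, no general theorem of Coron's type is available for inputs that act at jumps.

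In this paper, such a theorem is proved near a transversal hybrid periodic orbit, for smooth data and a closed semialgebraic input set. No convexity, accessibility, dimension condition, or continuity of the steering controls is assumed.

- Theorem 1 shows that, under a Hölder bound on the inputs, contraction in finitely many jumps is achievable in open loop if and only if it is achievable by continuous periodic feedback. It also gives a necessary and sufficient eigenvector test. The only memory of the controller is a jump counter.
- Theorem 2 shows that, for analytic data with an invertible linearized return map, null controllability in $N$ jumps with small inputs implies continuous deadbeat stabilization in $2N$ jumps.
- Corollary 1 obtains a continuous periodic stabilizer, for analytic data, from any CLF with quadratic bounds and the small control property.

The results are local. They cover inputs during flows only when these are set at jumps and held, and they do not characterize stabilization at slower than exponential rates.

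Several ingredients are classical. Concatenation of high-order control variations is due to Frankowska, Kawski and others [12], [13]. Eigenvector tests for linear systems with conic inputs appear in [14], [15], and stabilization through a first-order conic approximation appears in [16]. Steering a neighborhood of the equilibrium close to a curve is an idea of [9]. We use curve selection to obtain continuous variations from arbitrary steering controls. We then show that the variations can be executed in a fixed order, and that their amplitude can be recovered from the current state. This produces a linear model for which the minimum norm construction of [4] works.

Section II introduces the systems and the controllability notions. Section III contains the results and their proofs. Section IV gives examples that show the limits of the results.

**Notation:** The Euclidean norm is $|\cdot|$, and $|z|_{\mathcal A}$ is the distance from $z$ to $\mathcal A$. For a sequence $\mathbf u=(u_0,\dots,u_{N-1})$, we set $|\mathbf u|=\max_k|u_k|$. The closure of $X$ is $\overline X$. Vectors *positively span* a space if their nonnegative combinations fill it. *Smooth* means $C^\infty$, and *homogeneous* means positively homogeneous of degree one. The symbols $O(r)$ and $o(r)$ refer to $r\to0$, uniformly in the remaining variables. A continuous homogeneous map $F$ satisfies $F(\xi+o(r))=F(\xi)+o(r)$ when $\xi=O(r)$.

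## II. Preliminaries on Hybrid Systems and Controllability

Consider the hybrid system

$$
\mathcal H:\qquad \dot z=f(z),\quad z\in C;\qquad\quad z^+=g(z,u),\quad (z,u)\in D\times U,
$$

with $z\in\mathbb R^{n+1}$, $C=\{h\ge0\}$ and $D=\{h=0,\ \langle\nabla h,f\rangle\le0\}$. Solutions are understood as in [17]. The following conditions are assumed throughout.

- **(H1)** The maps $f,g,h$ are smooth, $U\subset\mathbb R^m$ is closed and semialgebraic, $0\in U$, and $g(D\times U)\subset C$.
- **(H2)** There are $T^*>0$ and $z^*\in D$ with $\langle\nabla h(z^*),f(z^*)\rangle<0$ such that the solution $z^\circ$ of $\dot z=f(z)$ from $g(z^*,0)$ lies in $C\setminus D$ on $[0,T^*)$ and satisfies $z^\circ(T^*)=z^*$.

The set to be stabilized is $\mathcal A=z^\circ([0,T^*])$. The data are called *analytic* when $f,g,h$ are real analytic.

Along $z^\circ$, the function $h$ is positive on $(0,T^*)$, and at $t=0$ it is positive or has positive derivative. Hence a solution from a point of $C$ near $\mathcal A$ flows until it meets $D$ near $z^*$, where it can only jump. Choose local coordinates $x\in\mathbb R^n$ on $D$, centered at $z^*$. By the implicit function theorem, consecutive states before jumps obey

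$$
x^+=G(x,u),\qquad u\in U,\qquad G(0,0)=0. \tag{1}
$$

The *return map* $G$ is smooth near the origin, and analytic if the data are. Let $A=\frac{\partial G}{\partial x}(0,0)$, and let $\phi_N(x,\mathbf u)$ be the state of (1) after $N$ steps.

Every smooth discrete-time system (1) arises locally in this way: take $z=(x,y)$, $f=(0,-1)$, $h=y$ and $g=(G(x,u),1)$.

From now on, $\beta\in(0,1]$ is rational and $\lambda\in(0,1]$.

**Definition 1 (controllability).** The system is *$(\beta,\lambda)$-controllable* if there are $N\ge1$, $c>0$ and $0\le\theta<\lambda^N$ such that every sufficiently small $x$ admits $\mathbf u\in U^N$ with

$$
|\mathbf u|\le c|x|^\beta,\qquad |\phi_N(x,\mathbf u)|\le\theta|x|. \tag{2}
$$

It is *exponentially controllable* if it is $(\beta,1)$-controllable for some $\beta$. It is *null controllable in $N$ jumps with exponent $\beta$* if (2) holds with $\theta=0$.

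The sequence $\mathbf u$ may depend on $x$ in any way, and the intermediate states may be much larger than $x$.

**Definition 2 (periodic law).** A *continuous periodic law* of period $p$ consists of continuous maps $\kappa_0,\dots,\kappa_{p-1}$ from a neighborhood of $0$ into $U$, with $\kappa_q(0)=0$. It acts at jumps by

$$
u=\kappa_q(x),\qquad q^+=q+1\pmod p,
$$

and $q$ is constant during flows. It is *$(\beta,\lambda)$-stabilizing* if, for some $c$ and some $\theta<\lambda^p$, the inputs that it generates from $q=0$ and any small $x$ satisfy (2) with $N=p$. It is *deadbeat with exponent $\beta$* if this holds with $\theta=0$.

Under a $(\beta,\lambda)$-stabilizing law, the set $\mathcal A\times\{0,\dots,p-1\}$ is locally asymptotically stable, and nearby maximal solutions are complete. Indeed, the counter reaches $0$ within $p$ jumps, and the maps involved are continuous and fix the origin. Each subsequent period contracts $x$. After a jump from $x$ with input $u$, the flow stays within $O(|x|+|u|)$ of $\mathcal A$.

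A set or map is called *definable* if it is described by a first-order formula built from polynomials and from restrictions of analytic functions to compact boxes. Semialgebraic sets are definable. We use the following facts [18], [19].

- **(T1)** If $X$ is definable and $y\in\overline X\setminus X$, some continuous definable curve starts at $y$ and afterwards lies in $X$.
- **(T2)** A bounded definable function of $t\in(0,1)$ is, near $0$, a convergent power series in $t^{1/l}$ for some integer $l\ge1$.
- **(T3)** A definable map on a closed ball of $\mathbb R^n$ is continuous off a closed definable set of dimension less than $n$. A nonempty definable set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$.
- **(T4)** A compact definable set is triangulable, and is therefore a retract of some neighborhood of itself.

**Lemma 1.** *Let the data be analytic. Suppose that, for fixed $N$ and $\theta$, the second inequality in (2) can be met with inputs that tend to $0$ as $x\to0$. Then (2) holds for some $c$ and $\beta$.*

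*Proof.* Restrict the inputs to a small closed ball. The least norm of a sequence that meets the second inequality is attained and is a definable function of $x$. Its supremum over $|x|\le r$ is definable in $r$ and tends to $0$. Now apply (T2). ∎

## III. Periodic State-Feedback Laws for Hybrid Systems

Let $K_\beta$ be the set of $v\in\mathbb R^n$ for which there are $N$, $c$, and sequences $t_i\downarrow0$ and $\mathbf u^i\in U^N$ such that

$$
|\mathbf u^i|\le ct_i^\beta,\qquad \phi_N(0,\mathbf u^i)/t_i\to v. \tag{3}
$$

This is the cone of directions reachable from the origin with exponent $\beta$.

**Definition 3 (eigenvector test).** An eigenvalue $\mu$ of $A$ *passes the $\beta$-test* if every row vector $\eta\ne0$ with $\eta A=\mu\eta$ satisfies:

- **(E1)** $\eta v\neq0$ for some $v\in K_\beta$;
- **(E2)** if $\mu>0$ and $\eta$ is real, then $\eta v<0$ for some $v\in K_\beta$.

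When $0$ is interior to $U$, the set $K_1$ is the reachable subspace of the linearization, and the $1$-test is the Hautus test.

Fix $\beta$, and let $P$ be the Taylor polynomial of $G$ at the origin of degree $\lceil1/\beta\rceil$. Then $G(x,u)=P(x,u)+o(r)$ whenever $|x|+|u|=O(r^\beta)$. By induction on the number of steps, $G$ and $P$ have the same limits (3).

An *arc* of length $N$ and direction $v$ is a continuous definable map

$$
w=(w_0,\dots,w_{N-1}):[0,\bar t\,]\to U^N,\qquad w(t)=O(t^\beta),
$$

whose states, defined by

$$
\Gamma_0=0,\qquad \Gamma_{k+1}(t)=P(\Gamma_k(t),w_k(t)),
$$

satisfy $\Gamma_N(t)=tv+o(t)$. Replacing $w(t)$ by $w(bt)$, with $b\ge0$, multiplies the direction by $b$. The *zero arc* is $w\equiv0$, of length one.

Since $\Gamma_k(t)=O(t^\beta)$ and $P$ is continuously differentiable,

$$
G(\Gamma_k(t)+e,\,w_k(t))=\Gamma_{k+1}(t)+Ae+o(r)\qquad\text{when } t=O(r),\ e=O(r). \tag{4}
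$$

The same holds with $P$ in place of $G$.

An arc of length $L$ is an *excursion* if $|\Gamma_k(t)|/t\to\infty$ for $0<k<L$. In particular, every arc of length one is an excursion.

**Lemma 2.** *A vector $v$ satisfying (3) is the direction of an arc of length $N$. Moreover, every arc of length $N$ and direction $v$ can be cut, at times $0=k_0<\dots<k_s=N$, into excursions whose directions $v_i$ satisfy $v=\sum_iA^{N-k_i}v_i$.*

*Proof.* Consider the triples $(t,\mathbf u,e)$ such that $t>0$, $\mathbf u\in U^N$, $|\mathbf u|\le ct^\beta$, and $\mathbf u$ steers $0$ to $t(v+e)$ under $P$. They form a semialgebraic set whose closure contains the origin. Take a curve from (T1). By (T2), its $t$-component is strictly increasing near the origin and can be used as the parameter. This gives the arc.

By (T2), for each $k$ either $\Gamma_k(t)/t$ converges or its norm tends to infinity. Let the $k_i$ be the indices of convergence, with limits $y_i$. Apply the inputs $w_{k_{i-1}},\dots,w_{k_i-1}$ to $P$ from the origin. By (4), the state after $k$ steps is

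$$
\Gamma_{k_{i-1}+k}(t)-tA^ky_{i-1}+o(t).
$$

These inputs therefore form an excursion with direction $v_i=y_i-A^{k_i-k_{i-1}}y_{i-1}$. The sum in the statement telescopes to $y_s=v$. ∎

The parameter of an arc can be recovered from its states. Suppose that $\Gamma_k(t)$ is not $o(t)$. By (T2), its leading term is $bt^\alpha a_k$, with $b>0$, $0<\alpha\le1$ and $|a_k|=1$. Let

$$
\gamma_k(t)=\langle a_k,\Gamma_k(t)\rangle,\qquad
\tau_k(s)=\begin{cases}\gamma_k^{-1}(s)&s\ge0,\\0&s<0,\end{cases} \tag{5}
$$

for small arguments. Termwise differentiation shows that $\gamma_k'$ is bounded below by a positive constant near $0$, and that $\Gamma_k'/\gamma_k'\to a_k$. Hence $\tau_k$ and $\Gamma_k\circ\tau_k$ are Lipschitz near $0$. If $\alpha<1$, then $\gamma_k'\to\infty$, so $\tau_k$ is $C^1$ with $\tau_k'(0)=0$.

### A. Exponential stabilization using min-norm periodic control

Arcs cannot be superposed, and a periodic law has to use them in an order fixed in advance. The first proposition shows that some fixed order supplies all the required directions.

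Let $E$ be the real invariant subspace of $A$ associated with the eigenvalues of modulus less than $\lambda$. Let $\pi:\mathbb R^n\to Y=\mathbb R^n/E$ be the projection. The map induced by $A$ on $Y$ is invertible; denote its inverse by $B$. A *schedule* is a finite list of arcs, executed consecutively. If its $i$th arc has direction $v_i$ and ends at time $J_i$, the *vectors of the schedule* are $B^{J_i}\pi v_i$.

**Proposition 1.** *If every eigenvalue of modulus at least $\lambda$ passes the $\beta$-test, there is a schedule of excursions whose vectors positively span $Y$.*

*Proof.* Assume $Y\ne\{0\}$. For each schedule, form the sum of its vectors, and let $R$ be the set of these sums. This set is a cone, possibly nonconvex. Prepending the zero arc shows that $BR\subset R$. Concatenating schedules shows that

$$
\text{for each } y\in R \text{ there is } J \text{ with } y+B^JR\subset R. \tag{6}
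$$

By Lemma 2, each $v\in K_\beta$ satisfies $B^N\pi v\in R$ for some $N$.

*Step 1: the convex hull of $R$ is $Y$.* Otherwise, the dual cone $R^+=\{\eta:\eta y\ge0\ \ \forall y\in R\}$ is nonzero. It is invariant under $\eta\mapsto\eta B$.

If $R^+$ contains a line, the annihilator of $R$ is a nonzero invariant subspace, so its complexification contains an eigenvector $\eta$. Then $\eta\pi$ violates (E1).

If $R^+$ contains no line, it has a compact convex base. Brouwer's theorem, applied to the induced map of the base, gives an eigenvector $\eta\in R^+$ with a positive eigenvalue. Then $\eta\pi$ violates (E2). In both cases the corresponding eigenvalue of $A$ has modulus at least $\lambda$, a contradiction.

*Step 2: $R$ is dense in $Y$.* The closed cones $B^J\overline R$ decrease with $J$. Their intersection $S$ satisfies $BS=S$. By (6), $\overline R+S\subset\overline R$, and therefore

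$$
B^J\overline R+S\subset B^J\overline R\qquad\text{for all }J. \tag{7}
$$

It follows that $S+S\subset S$. Thus $S$ is convex, and $Z=S\cap(-S)$ is a subspace with $BZ=Z$.

Suppose that $Z\neq Y$. Let $B_1$ be the invertible map induced by $B$ on $Y/Z$, and let $M$ be a limit point of $B_1^j/\|B_1^j\|$ as $j\to\infty$. Then $M\ne0$.

By (7), the cone $B^J\overline R$ is invariant under translations by $Z$, so its image in $Y/Z$ is closed. For $y\in R$, this cone contains $B^jy$ for all $j\ge J$. It therefore contains the whole coset $M(y+Z)$. Since $J$ is arbitrary, that coset lies in $S$.

By Step 1 and the convexity of $S$, the same is true for every $y\in Y$. Applying this to $y$ and $-y$ shows that the coset lies in $Z$. Hence $M=0$, a contradiction. Thus $Z=Y$, and so $\overline R=Y$.

*Step 3: construction.* By Step 2, $B^JR$ is dense for every $J$. Any schedule can thus be extended so that the sum of the new vectors is as close as desired to a given point. Do this successively for the elements of a basis of $Y$ and for their negatives. Sufficiently good approximations positively span $Y$, and then so do the vectors of the schedule. Finally, cut every arc into excursions. By Lemma 2, each old vector is a sum of new ones. ∎

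Next, we associate a linear model with an excursion of length $L$ and direction $v$. For $0<k<L$, let $\Pi_k=I-a_ka_k^\top$. Set $a_L=v$ and $\Pi_L=I$. The *model* has state $\xi_k\in\mathbb R^n$ and scalar input $\sigma_k$, and is given by

$$
\begin{aligned}
\xi_1&=\sigma_0a_1+\Pi_1A\xi_0,\\
\xi_{k+1}&=\langle a_k,\xi_k\rangle a_{k+1}+\Pi_{k+1}A(\Pi_k\xi_k+\sigma_ka_k),\qquad 0<k<L.
\end{aligned} \tag{8}
$$

Here $\langle a_k,\xi_k\rangle=\sigma_0$ for $0<k<L$. This component represents the parameter of the excursion, and $\Pi_k\xi_k$ represents the deviation from the curve $\Gamma_k$. A deviation along the curve can be created or removed by a negligible change of the parameter. This is the meaning of the input $\sigma_k$.

The open-loop choice $\sigma_k=\langle a_k,A^k\xi_0\rangle$, for $0<k<L$, gives $\xi_k=\sigma_0a_k+\Pi_kA^k\xi_0$ by induction. In particular,

$$
\xi_L=A^L\xi_0+\sigma_0v. \tag{9}
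$$

**Proposition 2.** *Given an excursion, let $\rho_0,\dots,\rho_{L-1}:\mathbb R^n\to\mathbb R$ be continuous and homogeneous, with $\rho_0(\xi)\ge\varepsilon|\xi|$ for some $\varepsilon>0$. Let $F$ be the map $\xi_0\mapsto\xi_L$ of (8) under $\sigma_k=\rho_k(\xi_k)$. Then there are continuous $U$-valued maps $\kappa_0,\dots,\kappa_{L-1}$, defined near $0$ and vanishing there, such that the solutions of (1) with $u_k=\kappa_k(x_k)$ satisfy*

$$
x_L=F(x_0)+o(|x_0|),\qquad u_k=O(|x_0|^\beta).
$$

*Proof.* For $0<k<L$, define $\Lambda_k(s)=\Gamma_k(\tau_k(s))$ for $s\ge0$ and $\Lambda_k(s)=sa_k$ for $s<0$. This map is $C^1$ near $0$, with $\Lambda_k'(0)=a_k$ and $\langle a_k,\Lambda_k(s)\rangle=s$. Let

$$
H_k(x)=\tau_k(\langle a_k,x\rangle)\,a_k+x-\Lambda_k(\langle a_k,x\rangle).
$$

Then $H_k$ is $C^1$ near $0$, and

$$
DH_k(0)=\Pi_k,\qquad H_k(\Gamma_k(t))=ta_k,\qquad \Pi_kH_k(x)=x-\Lambda_k(\langle a_k,x\rangle). \tag{10}
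$$

Define $\kappa_k(x)=w_k(t_k(x))$, where

$$
t_0(x)=\rho_0(x),\qquad t_k(x)=\tau_k\big(\langle a_k,x\rangle-\rho_k(H_k(x))\big)\quad(0<k<L).
$$

These maps are continuous, take values in $U$, and vanish at $0$.

Let $r=|x_0|>0$, and write $t_k$ for $t_k(x_k)$. Let $(\xi_k,\sigma_k)$ be the closed-loop solution of (8) from $\xi_0=x_0$. All its terms are $O(r)$, and $\sigma_0\ge\varepsilon r$. Put $e_0=\xi_0$ and $e_k=\Pi_k\xi_k+\sigma_ka_k$ for $0<k<L$, so that

$$
\xi_{k+1}=\sigma_0a_{k+1}+\Pi_{k+1}Ae_k\qquad(0\le k<L).
$$

We claim that, for $0\le k<L$,

$$
t_k=\sigma_0+o(r),\qquad x_k=\Gamma_k(t_k)+e_k+o(r). \tag{11}
$$

This is true for $k=0$. Assume it for $k$, and put $j=k+1$. By (4),

$$
x_j=\Gamma_j(t_k)+Ae_k+o(r). \tag{12}
$$

Suppose $j<L$. By (10) and the continuity of $DH_j$,

$$
H_j(x_j)=t_ka_j+\Pi_jAe_k+o(r)=\xi_j+o(r).
$$

Hence $\rho_j(H_j(x_j))=\sigma_j+o(r)$. Let $s=\langle a_j,x_j\rangle$ and $s'=s-\rho_j(H_j(x_j))$. By (12), $s'=\gamma_j(t_k)+O(r)$. Since $\tau_j$ is $C^1$ with $\tau_j'(0)=0$, we get $t_j=\tau_j(s')=t_k+o(r)$.

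For small $r$ we have $t_k\ge\varepsilon r/2$. As $\gamma_j(t)/t\to\infty$, it follows that $s'>0$, and so $\Gamma_j(t_j)=\Lambda_j(s')$. The last identity in (10) now gives

$$
x_j-\Gamma_j(t_j)=\Pi_jH_j(x_j)+\Lambda_j(s)-\Lambda_j(s')=\Pi_j\xi_j+\sigma_ja_j+o(r).
$$

This proves (11).

For $j=L$, equation (12) reads $x_L=\sigma_0v+Ae_{L-1}+o(r)=\xi_L+o(r)$. Finally, $t_k=O(r)$ implies $u_k=O(r^\beta)$. ∎

**Theorem 1.** *Under (H1)–(H2), for every rational $\beta\in(0,1]$ and every $\lambda\in(0,1]$, the following are equivalent:*

- *(a) the system is $(\beta,\lambda)$-controllable;*
- *(b) every eigenvalue of $A$ of modulus at least $\lambda$ passes the $\beta$-test;*
- *(c) there is a $(\beta,\lambda)$-stabilizing continuous periodic law.*

*Proof.* The implication (c)⇒(a) is immediate.

*(a)⇒(b).* Fix $\xi\in\mathbb R^n$ and $t_i\downarrow0$. Let $\mathbf u^i$ satisfy (2) at $x=t_i\xi$. Since $\phi_N$ is $C^1$,

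$$
\phi_N(0,\mathbf u^i)=\phi_N(t_i\xi,\mathbf u^i)-t_iA^N\xi+o(t_i). \tag{13}
$$

Passing to a subsequence gives $v\in K_\beta$ with $|A^N\xi+v|\le\theta|\xi|$. Thus, from any $\xi_0$, there is a sequence

$$
\xi_{j+1}=A^N\xi_j+v_j,\qquad v_j\in K_\beta,\qquad|\xi_j|\le\theta^j|\xi_0|.
$$

Suppose that $\eta A=\mu\eta$, with $|\mu|\ge\lambda$, and that $\eta$ violates (E1) or (E2). Choose $\xi_0$ with $\eta\xi_0\neq0$ in the first case and $\eta\xi_0>0$ in the second. In both cases $|\eta\xi_j|\ge\lambda^{Nj}|\eta\xi_0|$, which contradicts $\theta<\lambda^N$.

*(b)⇒(c).* We construct a minimum norm law for the model and then transfer it to (1).

*Step 1: the model can be contracted.* Take the schedule of Proposition 1, of total length $J$. By positive spanning, there is $c_1$ such that every $\xi$ admits numbers $s_i\in[0,c_1|\xi|]$ with

$$
\pi\xi+\sum_is_iB^{J_i}\pi v_i=0.
$$

Run the models (8) consecutively from $\xi$. In the $i$th one, use the first input $s_i$ and the open-loop inputs leading to (9). All states and inputs are bounded by a constant times $|\xi|$, and

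$$
\xi_J=A^J\xi+\sum_is_iA^{J-J_i}v_i\in E.
$$

Append $p-J$ zero arcs. The spectral radius of $A$ on $E$ is less than $\lambda$, so we can fix $p$, independently of $\xi$, such that $|\xi_p|\le\frac14\lambda^p|\xi|$.

*Step 2: a convex CLF for the model.* Write the concatenated model as

$$
\xi_{j+1}=A_j\xi_j+b_j\sigma_j,\qquad 0\le j<p.
$$

Given $\varepsilon\in(0,1]$, let $\Sigma_j(\xi)=[\varepsilon|\xi|,\infty)$ if an excursion starts at time $j$, and $\Sigma_j(\xi)=\mathbb R$ otherwise. Define

$$
W_p(\xi)=|\xi|,\qquad W_j(\xi)=\varepsilon|\xi|+\inf_{\sigma\in\Sigma_j(\xi)}W_{j+1}(A_j\xi+b_j\sigma).
$$

The graph of $\Sigma_j$ is a convex cone. By backward induction, each $W_j$ is finite, nonnegative, convex and homogeneous, and hence continuous.

Make the inputs of Step 1 admissible by adding $\varepsilon|\xi_j|$ whenever an excursion starts, where $\xi_j$ is the current state of the modified solution. This changes the solution by $O(\varepsilon)|\xi|$. Every admissible solution satisfies $W_0(\xi)\le|\xi_p|+\varepsilon\sum_{j<p}|\xi_j|$. We can therefore fix $\varepsilon$ such that

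$$
W_0(\xi)\le\tfrac13\lambda^p|\xi|\qquad\text{for all }\xi.
$$

*Step 3: the minimum norm law.* Let

$$
\rho_j(\xi)=\arg\min\big\{|\sigma|:\ \sigma\in\Sigma_j(\xi),\ \ W_{j+1}(A_j\xi+b_j\sigma)\le W_j(\xi)\big\}. \tag{14}
$$

The feasible set is a nonempty closed interval, so $\rho_j$ is well defined and homogeneous.

If $\xi\ne0$, the term $\varepsilon|\xi|$ in $W_j$ ensures that some $\sigma$ satisfies the constraints strictly. By convexity, $\rho_j(\xi)$ is a limit of such points, and each of them remains feasible near $\xi$. Hence $\limsup_{\xi'\to\xi}|\rho_j(\xi')|\le|\rho_j(\xi)|$. Every limit point of $\rho_j(\xi')$ is feasible at $\xi$, so it equals $\rho_j(\xi)$ by uniqueness. Thus $\rho_j$ is continuous away from $0$, and homogeneity gives continuity at $0$.

Under (14), the model satisfies $|\xi_p|\le W_0(\xi_0)\le\frac13\lambda^p|\xi_0|$.

*Step 4: transfer.* Apply Proposition 2 to each excursion with the laws (14), and concatenate the resulting maps into a law of period $p$. The closed-loop maps of the models are continuous and homogeneous, so their composition approximates the true period map up to $o(|x_0|)$. For small $x_0$, this gives $|x_p|\le\frac12\lambda^p|x_0|$. Each excursion starts from a state of size $O(|x_0|)$, so all inputs are $O(|x_0|^\beta)$. ∎

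**Remark 1.** For a $(\beta,1)$-controllable system, the infimum of the achievable rates $\lambda$ is the largest modulus of an eigenvalue that fails the $\beta$-test, or $0$ if none fails. It is the same in open loop and under continuous periodic feedback. Moreover, the law is built from $P$ and $U$ alone. It therefore works locally for every smooth return map with the same Taylor polynomial of degree $\lceil1/\beta\rceil$.

### B. Deadbeat stabilization using periodic control

By Theorem 1, a null controllable system can be stabilized at every rate $\lambda>0$. For analytic data and invertible $A$, the error can be removed exactly.

**Theorem 2.** *Assume (H1)–(H2), and let $A$ be invertible.*

1. *The system is null controllable with exponent $\beta$, in some number of jumps, if and only if every eigenvalue of $A$ passes the $\beta$-test.*
2. *If the data are analytic and the system is null controllable in $N$ jumps with exponent $\beta$, then some continuous periodic law of period at most $2N$ is deadbeat with exponent $\beta$.*

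*Proof of 1.* Take $\lambda$ smaller than the modulus of every eigenvalue. Necessity follows from Theorem 1.

For sufficiency, apply Proposition 1, now with $E=\{0\}$. If $J$ is the total length of the schedule, the vectors $A^{J-J_i}v_i$ positively span $\mathbb R^n$. Express each coordinate vector and its negative in terms of them, and split the coordinates of $\zeta\in\mathbb R^n$ into positive and negative parts. This gives continuous homogeneous functions $s_i\ge0$ with

$$
\sum_is_i(\zeta)A^{J-J_i}v_i=\zeta.
$$

Let $\mathbf w(\zeta)$ execute the $i$th arc with parameter $s_i(\zeta)$. By (4),

$$
\phi_J(x,\mathbf w(\zeta))=A^Jx+\zeta+o(|x|+|\zeta|).
$$

For small $x$, the continuous map $\zeta\mapsto\zeta-\phi_J(x,\mathbf w(\zeta))$ sends the closed ball of radius $(\|A^J\|+1)|x|$ into itself. At a fixed point, $\mathbf w(\zeta)$ steers $x$ to $0$ and has size $O(|x|^\beta)$. ∎

*Proof of 2.* We find a cone on which a minimum norm deadbeat law is continuous, and then steer all small states into that cone. Intersect $U$ with a closed ball so small that all trajectories considered below stay in a compact box on which $G$ is analytic.

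*Step 1: a cone of continuity.* For $0\le k<N$, consider the states $y$ that can be steered to $0$ in $N-k$ steps. Among the steering sequences of least norm, take the lexicographically first, and let $\chi_k(y)$ be its first entry. The maps $\chi_k$ are definable and vanish at $0$.

Along $y_{k+1}=G(y_k,\chi_k(y_k))$, the least norm needed in the remaining steps does not increase. Thus every $y_0$ in a small closed ball is steered to $y_N=0$ by an input sequence $\mathbf u(y_0)$ with $|\mathbf u(y_0)|\le c|y_0|^\beta$.

By (T3), the map $\mathbf u(\cdot)$ is continuous off a closed definable set $Z$ of dimension less than $n$. The set $X=\{(t,\xi):t>0,\ t\xi\in Z\}$ has dimension at most $n$. By (T3) again, there is $v\ne0$ with $(0,v)\notin\overline X$. Hence, for small $\delta>0$, the compact truncated cone

$$
S=\{t\xi:\ 0\le t\le\delta,\ |\xi-v|\le\delta\}
$$

meets $Z$ at most at the origin. The bound on $\mathbf u$ gives continuity there, so $\mathbf u$ is continuous on $S$.

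The maps $F_k:y_0\mapsto y_k$ and $\chi_k\circ F_k$ are therefore continuous on $S$. Since $S$ is compact, $F_k:S\to F_k(S)$ is a quotient map. It follows that the restriction of $\chi_k$ to $F_k(S)$ is continuous.

Extend this restriction by Tietze's theorem, and compose it with a neighborhood retraction onto $U$, given by (T4). We obtain $N$ continuous $U$-valued maps, defined near the origin and vanishing there, which steer $S$ to $0$.

*Step 2: entering the cone.* Apply (13) with $\xi=-A^{-N}v$ and $\theta=0$. Together with Lemma 2, it gives an arc of length $N$ and direction $v$.

Let $k_0<N$ be the last index with $\Gamma_{k_0}(t)=o(t)$, and discard the first $k_0$ inputs. By (4), this changes the later states only by $o(t)$. We obtain an arc $w$ of length $L\le N$ and direction $v$ for which no $\Gamma_k(t)$ with $k\ge1$ is $o(t)$. In particular, (5) applies.

For a constant $M>0$, use the continuous feedback $u_k=w_k(t_k)$, where

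$$
t_0=M|x_0|,\qquad t_k=\tau_k(\langle a_k,x_k\rangle)\quad(0<k<L).
$$

Let $r=|x_0|$ and $d_k=|x_k-\Gamma_k(t_k)|$, so that $d_0=r$. Let $\ell$ be a common Lipschitz constant of the maps $\tau_k$ and $\Gamma_k\circ\tau_k$. For fixed $M$, induction using (4) gives

$$
|x_{k+1}-\Gamma_{k+1}(t_k)|\le\|A\|d_k+o(r)
$$

and, when $k+1<L$,

$$
|t_{k+1}-t_k|\le\ell\|A\|d_k+o(r),\qquad d_{k+1}\le(1+\ell)\|A\|d_k+o(r).
$$

Since $\Gamma_L(t)=tv+o(t)$, we conclude that

$$
|x_L-Mrv|\le c_2r+o(r),
$$

with $c_2$ independent of $M$. Fix $M>c_2/\delta$. Then $x_L\in S$ for all small $x_0$.

Follow these $L$ maps by the $N$ maps of Step 1. The resulting law is deadbeat, has period $L+N\le2N$, and uses inputs of size $O(r^\beta)$. ∎

**Remark 2.** For the sampled model of an analytic differential equation at an equilibrium, $A$ is a matrix exponential, so Theorem 2 applies. Also, when $A$ is invertible, part 1 shows that null controllability with exponent $\beta$ depends only on $U$ and the Taylor polynomial $P$. With Lemma 1, this answers a discrete-time analogue of Agrachev's question on finite determination of local controllability [20], for analytic systems with invertible $A$ that are null controllable in a fixed number of steps with small inputs.

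### C. The case when a control Lyapunov function is given

Let $V$ be continuously differentiable. Suppose that, for positive constants $c_1,c_2$,

$$
c_1|z|_{\mathcal A}^2\le V(z)\le c_2|z|_{\mathcal A}^2,\qquad\langle\nabla V(z),f(z)\rangle\le0 \tag{15}
$$

for all $z\in C$ near $\mathcal A$. Given $c_3>0$, define on $D$

$$
m(z)=\inf\{|u|:\ u\in U,\ \ V(g(z,u))-V(z)\le-c_3|z|_{\mathcal A}^2\},
$$

with $\inf\emptyset=\infty$. This is the size of the pointwise minimum norm law of [4]. Without convexity, that law may be multivalued and have no continuous selection.

**Corollary 1.** *Assume (H1)–(H2) and (15).*

1. *If $m(z)=O(|z-z^*|^\beta)$, there is a $(\beta,1)$-stabilizing continuous periodic law.*
2. *If the data are analytic and $m(z)\to0$ as $z\to z^*$, such a law exists for some $\beta$.*

*Proof.* By transversality, $|z|_{\mathcal A}$ and $|x|$ are comparable on $D$ near $z^*$. Apply at each jump an input that attains $m(z)$. From one arrival at $D$ to the next, $V$ is multiplied by at most a fixed factor $\vartheta\in(0,1)$. Hence $|x_j|\le c\,\vartheta^{j/2}|x_0|$ for small $x_0$, and $|x_N|\le|x_0|/2$ for a fixed $N$.

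In case 1, the inputs are $O(|x_0|^\beta)$. In case 2, they tend to zero with $x_0$, and Lemma 1 applies. Theorem 1 completes the proof. ∎

## IV. Examples

Each example is given by its return map, which defines a hybrid system as in Section II.

**Example 1 (The counter is needed).** Consider the system from [7],

$$
x_1^+=x_1+u,\qquad x_2^+=x_2+u^3,\qquad U=\mathbb R.
$$

A continuous static stabilizer cannot vanish at any point of a small punctured disc, since that point would be an equilibrium. It therefore has constant sign there. This makes $x_1$ monotone in a fixed direction, which rules out asymptotic stability.

Here $A=I$. The arcs $w(t)=\pm t$ have directions $\pm(1,0)$, and the excursions

$$
w(t)=\pm(t/6)^{1/3}(2,-1,-1)
$$

have directions $\pm(0,1)$. Thus the $\frac13$-test is passed, and Theorems 1 and 2 apply. An explicit periodic law is

$$
\kappa_0(x)=-(4x_2/3)^{1/3},\qquad\kappa_1(x)=-x_1/2,\qquad\kappa_2(x)=-x_1.
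$$

It gives $x_1=0$ after one period and $x=0$ after two. The second and third maps read the amplitude of the excursion from $x_1$.

The counter is also needed in Corollary 1. Take $x^+=x+u$ on $\mathbb R^2$, with $U$ the union of the coordinate axes. One jump can halve $|x|^2$ with $|u|\le|x|$. By the same connectedness argument, a continuous static stabilizer would take values in a single half-axis, which is impossible.

**Example 2 (The bound $2N$ is sharp).** On $\mathbb C^N$, with $U=\mathbb C$, let

$$
x_i^+=x_{i+1}\quad(i<N),\qquad x_N^+=x_1-u^2.
$$

The matrix $A$ is invertible, and the system is null controllable in $N$ jumps with exponent $\frac12$.

Let $y$ be the initial value of the last component. After fewer than $2N$ jumps, some component equals $y$ or $y-u_{N-1}^2$. Under continuous feedback, $u_{N-1}$ depends continuously on the initial state. There is no continuous square root near $0\in\mathbb C$, so no continuous law steers all small states to zero in fewer than $2N$ jumps.

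**Example 3 (Asymptotic controllability is not enough).** A discrete-time version of Artstein's circles [1] is

$$
x^+=\frac{x}{1-ux},\qquad x\in\mathbb C,\qquad U=[-1,1].
$$

For $x\ne0$ we have $1/x^+=1/x-u$. Choose $u=-|x|$ if $\operatorname{Re}x\ge0$, and $u=|x|$ otherwise. Then $V(x)=|x|^2$ satisfies $V^+\le V/(1+V^2)$. So this analytic system has a CLF with the small control property, although the decrease is not quadratic.

Each small circle $\{\operatorname{Im}(1/x)=c\}\cup\{0\}$ is invariant under all inputs. A continuous feedback $\kappa$ induces a map of the circle that is homotopic to the identity, through the feedbacks $s\kappa$ with $s\in[0,1]$. This map is therefore onto. Hence no continuous periodic law makes the origin asymptotically stable.

**Example 4 (Lemma 1 and Corollary 1(2) need analyticity).** Let $U=[0,1]$ and

$$
x^+=x+\psi(u),\qquad \psi(u)=e^{-1/u^2}\sin(1/u),\qquad\psi(0)=0.
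$$

The system is smooth, and every small state can be steered to zero in one jump by an input that tends to zero with the state.

Suppose that a continuous law of period $p$ is asymptotically stabilizing. Its period map $F(x)=x+\sum_{k<p}\psi(u_k(x))$ must satisfy $F(x)<x$ for all small $x>0$. The continuous function $\max_ku_k(x)$ is then positive for such $x$ and vanishes at $0$. For every large integer $l$, it takes the value $(2\pi l+\pi/2)^{-1}$ at one of these points. At that point,

$$
F(x)-x\ \ge\ e^{-(2\pi l+\pi/2)^2}-(p-1)\,e^{-(2\pi l+\pi)^2}.
$$

The right-hand side is positive for large $l$, a contradiction.

**Example 5 (The conclusions are local).** Let

$$
x^+=3x+u^3-3u,\qquad U=\mathbb R.
$$

Every state can be steered to zero in one jump, with $u=O(|x|)$ near the origin. Let $\kappa$ be continuous with $\kappa(0)=0$, and let $F$ be the closed-loop map.

If $\kappa(x)=-1$ for some $x\in[0,1]$, then $F(x)\ge2$. Otherwise $\kappa(1)>-1$, and $F(1)\ge1$. In both cases $F([0,1])\supset[0,1]$. The same inclusion holds for any composition of such maps, so no continuous periodic law that vanishes at the origin is globally asymptotically stabilizing.
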